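# A Short Convergence Proof for the Inexact Golden Ratio Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Fang and Qiu (2025) state that an inexact golden ratio primal-dual algorithm with summable errors converges at the ergodic rate $O(1/N)$. We give a short proof based on one observation: the algorithm is a Bregman proximal point iteration whose kernel is the primal function plus a quadratic form. The descent inequality is then one application of the three-point identity. For closed convex problems with a saddle point, we obtain the rate and convergence of the whole sequence under the matrix form of the usual condition $\tau\sigma\|A\|^2<\phi$. The parameter $\phi$ may lie anywhere in $(1,2)$, so the golden ratio plays no role. The published statements omit the step-size condition and start the average one index too early. Two examples show that both points need correcting.

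**Keywords:** Convex Optimization, Inexact Primal-Dual Algorithm, Golden Ratio, Bregman Distance, Proximal Point Method.

## 1. Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. We study

$$\min_x\max_y\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y).\tag{1}$$

Closed convex constraints are included in $f$ and $g$ as indicator functions. A pair $(\bar x,\bar y)$ is a saddle point exactly when

$$-A^*\bar y\in\partial f(\bar x),\qquad A\bar x\in\partial g(\bar y).\tag{2}$$

For such a pair, the functions

$$P(x)=f(x)-f(\bar x)+\langle A^*\bar y,x-\bar x\rangle,\qquad D(y)=g(y)-g(\bar y)-\langle A\bar x,y-\bar y\rangle$$

are convex and nonnegative. So is the gap $G(x,y)=L(x,\bar y)-L(\bar x,y)=P(x)+D(y)$.

The primal-dual algorithm (PDA) of Chambolle and Pock (2011) solves (1) by alternating proximal steps with an extrapolation. Following Malitsky (2020), Chang and Yang (2021) used a convex combination instead, which gives the golden ratio primal-dual algorithm (GRPDA):

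$$\begin{cases}z^{k}=\frac{\phi-1}{\phi}x^{k-1}+\frac1\phi z^{k-1},\\ x^{k}=\operatorname{Prox}_{\tau f}(z^{k}-\tau A^*y^{k-1}),\\ y^{k}=\operatorname{Prox}_{\sigma g}(y^{k-1}+\sigma Ax^{k}).\end{cases}$$

They proved convergence for $\tau\sigma\|A\|^2<\phi$ and $1<\phi\le\frac{1+\sqrt5}2$. For least-squares and equality-constrained problems they allowed $\phi\le2$. A refined analysis reaches $\phi<1+\sqrt3$ with a different step-size bound (Chang and Yang, 2022). Soe et al. (2026) found the sharp parameter range for Malitsky's method for variational inequalities.

Inexact versions of PDA were studied by Rasch and Chambolle (2020) and Jiang et al. (2021). Fang et al. (2024) analyzed an inexact GRPDA with linesearch. Liu et al. (2025) combined GRPDA with matrix norms and the absolute error criterion of Jiang et al. Their main results, printed without proofs, say that the iterates are bounded, that all limit points are saddle points, and that the ergodic gap is $O(1/N)$ with an explicit constant.

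The simplest argument we know for such results is that of Chang and Yang (2021, Section 3.3), which Fang et al. (2024) carry over to inexact steps. After adding three subgradient inequalities, it expands three inner products into squares and converts distances in $x$ into distances in $z$ by a further quadratic identity. It then discards a remainder using $\phi^2\le\phi+1$ and bounds the coupling term by a weighted Young inequality.

We replace this computation by a linear identity. In the variable $w^k=(x^k,y^{k-1},z^{k+1})$, the exact iteration reads

$$\xi^k-\xi^{k+1}\in F(w^{k+1}),\qquad \xi^k\in\partial h(w^k),\qquad h(w)=f(x)+\tfrac12\|w\|_M^2,$$

where $F$ is a monotone operator and $M$ is a fixed symmetric matrix. This is a Bregman proximal point step. The same three subgradient inequalities are used, but the descent inequality now needs no expansion of squares and no estimate of the coupling term. The conditions on the parameters say only that $M$ is positive definite.

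The closest earlier idea is the interpretation of PDA as a proximal point method by He and Yuan (2012), and the upper left part of $M$ is their matrix. See also Jiang and Vandenberghe (2022) for Bregman versions and Lu and Yang (2023) for ergodic rates. Links between golden ratio methods and extrapolation methods in special cases appear in Chang and Yang (2022) and Alacaoglu et al. (2023). The three-point identity is due to Chen and Teboulle (1993). Nonsmooth kernels are treated by Kiwiel (1997), and errors in Bregman steps by Eckstein (1998). To our knowledge, the representation of GRPDA above, with $f$ in the kernel and $z$ as a third variable, is new. We use no convergence theorem from these works.

The statements of Liu et al. (2025) need two corrections. They contain no step-size condition, and the preceding lemma has a hypothesis involving an undefined number $v$. Also, their average runs over $0\le k\le N-1$ instead of $1\le k\le N$. Remark 3.1 explains how we read the hypothesis and recovers their constant. Section 4 shows that the statements are false without these corrections.

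## 2. Preliminaries

For a symmetric matrix $Q$, write $\|x\|_Q^2=\langle x,Qx\rangle$. Fix $\tau,\beta>0$ and symmetric positive definite matrices $S\in\mathbb R^{n\times n}$ and $T\in\mathbb R^{m\times m}$. The dual step size is $\sigma=\beta\tau$.

**Definition 2.1** For a convex function $h$ and $\xi\in\partial h(w)$, the Bregman distance is

$$B_{w,\xi}(u)=h(u)-h(w)-\langle\xi,u-w\rangle.$$

**Assumption 2.1** Problem (1) has a saddle point.

**Assumption 2.2** We have $1<\phi<2$ and $H:=\phi S-\beta\tau^2A^*T^{-1}A\succ0$.

For $S=I$ and $T=I$, the condition $H\succ0$ is $\tau\sigma\|A\|^2<\phi$.

**Lemma 2.1** (Three-point identity) If $\xi\in\partial h(w)$, $\xi'\in\partial h(w')$ and $h(u)<\infty$, then

$$B_{w,\xi}(u)-B_{w',\xi'}(u)-B_{w,\xi}(w')=\langle\xi-\xi',w'-u\rangle.$$

*Proof.* Insert the definition. The values of $h$ cancel. ∎

**Lemma 2.2** Under Assumption 2.2, the matrix

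$$M=\frac1\tau\begin{pmatrix}\phi S&\tau A^*&0\\ \tau A&T/\beta&0\\0&0&\gamma S\end{pmatrix},\qquad\gamma=\frac{\phi(2-\phi)}{\phi-1},$$

is positive definite, and $\tau\|(x,y,z)\|_M^2\ge\|x\|_H^2$.

*Proof.* We have $\gamma>0$ and

$$\tau\|(x,y,z)\|_M^2=\|x\|_H^2+\tfrac1\beta\|y+\beta\tau T^{-1}Ax\|_T^2+\gamma\|z\|_S^2.\qquad∎$$

## 3. Algorithm and convergence properties

### 3.1. The inexact algorithm

**Algorithm 1** (Ia-GRPDA of Liu et al., 2025)

Choose $x^0=z^0$, $y^0$, numbers $\beta_1,\beta_2>0$, and nonnegative summable sequences $\{\epsilon_k\}$ and $\{\varsigma_k\}$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Set $z^k=\frac{\phi-1}{\phi}x^{k-1}+\frac1\phi z^{k-1}$.

**Step 2.** Find $x^k$ and $p^k\in\partial f(x^k)$ such that

$$r^k:=p^k+A^*y^{k-1}+\tfrac1\tau S(x^k-z^k)\quad\text{satisfies}\quad\|r^k\|\le\frac{\epsilon_k}{\max\{\beta_1,\|x^k\|\}}.\tag{3}$$

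**Step 3.** Find $y^k$ and $q^k\in\partial g(y^k)$ such that

$$s^k:=q^k-Ax^k+\tfrac1{\beta\tau}T(y^k-y^{k-1})\quad\text{satisfies}\quad\|s^k\|\le\frac{\varsigma_k}{\max\{\beta_2,\|y^k\|\}}.\tag{4}$$

Here $r^k$ and $s^k$ are the residuals, called $d_1^{k-1}$ and $d_2^{k-1}$ by Liu et al., of the subproblems

$$\min_x\ L(x,y^{k-1})+\tfrac1{2\tau}\|x-z^k\|_S^2,\qquad\max_y\ L(x^k,y)-\tfrac1{2\beta\tau}\|y-y^{k-1}\|_T^2.$$

(Their listing has two evident misprints: the proximal center in Step 2.a and the sign of the proximal term in Step 3.)

The exact solutions have zero residual and are always admissible. Liu et al. assume inner solvers whose residuals tend to zero. By strong convexity the inner iterates then stay bounded, so any positive tolerance is met after finitely many steps. Our results do not depend on the solver.

### 3.2. Convergence properties

Assumptions 2.1 and 2.2 hold throughout this subsection. For $w=(x,y,z)$ let $h(w)=f(x)+\frac12\|w\|_M^2$. For $k\ge1$ put

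$$w^k=(x^k,y^{k-1},z^{k+1}),\qquad\xi^k=Mw^k+(p^k,0,0)\in\partial h(w^k),\qquad e^k=(2r^{k+1}-r^k,\,s^k,\,0).$$

Write $B_k=B_{w^k,\xi^k}$. Then

$$B_k(w)=f(x)-f(x^k)-\langle p^k,x-x^k\rangle+\tfrac12\|w-w^k\|_M^2\ \ge\ \tfrac12\|w-w^k\|_M^2.\tag{5}$$

**Lemma 3.1** Let $u^k=\frac{\phi(2-\phi)}\tau S(x^{k+1}-z^{k+2})$. For $k\ge1$,

$$\xi^k-\xi^{k+1}+e^k=\big(p^{k+1}+A^*y^k+u^k,\ \ q^k-Ax^{k+1},\ \ -u^k\big).\tag{6}$$

*Proof.* Step 1 can be written as

$$x^k-z^k=\phi(x^k-z^{k+1})=\tfrac{\phi}{\phi-1}(z^{k+1}-z^k).\tag{7}$$

In particular, $u^k=\frac{2-\phi}\tau S(x^{k+1}-z^{k+1})=\frac\gamma\tau S(z^{k+2}-z^{k+1})$. This gives the third component of (6). The second component is the definition of $s^k$. For the first, (3) and (7) give

$$2r^{k+1}-r^k=2p^{k+1}-p^k+A^*(2y^k-y^{k-1})+\tfrac\phi\tau S(x^{k+1}-x^k)+u^k.$$

Add the first component of $\xi^k-\xi^{k+1}$, which is $p^k-p^{k+1}+A^*(y^{k-1}-y^k)+\frac\phi\tau S(x^k-x^{k+1})$. ∎

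The right side of (6) lies in $F(w^{k+1})$, where $F$ is the optimality operator of the saddle function $L(x,y)+\frac{\phi(2-\phi)}{2\tau}\|x-z\|_S^2$. This is the representation announced in the introduction.

**Lemma 3.2** Let $(\bar x,\bar y)$ be a saddle point, and put $\bar w=(\bar x,\bar y,\bar x)$ and $E_k=B_k(\bar w)$. For $k\ge1$,

$$E_{k+1}+\tfrac12\|w^{k+1}-w^k\|_M^2+G(x^{k+1},y^k)\le E_k+\langle e^k,w^{k+1}-\bar w\rangle.\tag{8}$$

*Proof.* Take the inner product of (6) with $w^{k+1}-\bar w$. By Lemma 2.1, the left side becomes

$$E_k-E_{k+1}-B_k(w^{k+1})+\langle e^k,w^{k+1}-\bar w\rangle.$$

The right side becomes

$$\langle p^{k+1}+A^*y^k,x^{k+1}-\bar x\rangle+\langle q^k-Ax^{k+1},y^k-\bar y\rangle+\langle u^k,x^{k+1}-z^{k+2}\rangle.$$

The last term is nonnegative because $\phi<2$. By the subgradient inequalities, the first two terms add up to at least $L(x^{k+1},\bar y)-L(\bar x,y^k)=G(x^{k+1},y^k)$. Now bound $B_k(w^{k+1})$ from below by (5). ∎

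**Theorem 3.1** Under Assumptions 2.1 and 2.2, the sequence $\{(x^k,y^k)\}$ of Algorithm 1 is bounded and each of its limit points is a saddle point of (1). Moreover, the whole sequence converges.

*Proof.* The numbers $\delta_k=\sqrt2\,\|e^k\|_{M^{-1}}$ are summable by (3) and (4). By (5), the last term of (8) is at most $\delta_k\sqrt{E_{k+1}}$. Hence $E_{k+1}\le E_k+\delta_k\sqrt{E_{k+1}}$, and so

$$\sqrt{E_{k+1}}\le\sqrt{E_k}+\delta_k.\tag{9}$$

(If $E_{k+1}>E_k$, divide by $\sqrt{E_{k+1}}$. Otherwise (9) is trivial.) Thus $\{E_k\}$ is bounded, and so is $\{w^k\}$ by (5).

Summing (8) now gives $w^{k+1}-w^k\to0$. Therefore $y^k-y^{k-1}\to0$ and, by (7), $x^k-z^k\to0$. From (3) and (4) we get

$$p^k+A^*y^k\to0,\qquad q^k-Ax^k\to0.$$

The graphs of $\partial f$ and $\partial g$ are closed, so every limit point of $\{(x^k,y^k)\}$ satisfies (2).

Finally, take $(\bar x,\bar y)$ to be such a limit point. Along a subsequence, $w^k\to\bar w$ and $p^k$ is bounded. By (5) and the lower semicontinuity of $f$, we have $E_k\to0$ along that subsequence. Then (9) forces $E_k\to0$ along the whole sequence, and $w^k\to\bar w$. ∎

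**Theorem 3.2** Under Assumptions 2.1 and 2.2, let $(\bar x,\bar y)$ be any saddle point, and let $(X^N,Y^N)=\frac1N\sum_{k=1}^N(x^k,y^k)$. For every $N\ge1$,

$$G(X^N,Y^N)\le\frac{c_N}{2N},$$

where

$$\begin{aligned}c_N={}&\frac1\tau\Big(\frac\phi{\phi-1}\|z^2-\bar x\|_S^2+\frac1\beta\|y^0-\bar y\|_T^2\Big)+\frac{\tau\|H^{-1}\|}{\beta_1^2}\sum_{k=1}^N\epsilon_k^2\\&+\Big(2+\frac{2\|\bar x\|}{\beta_1}\Big)\sum_{k=2}^N\epsilon_k+\Big(2+\frac{2\|\bar y\|}{\beta_2}\Big)\sum_{k=1}^N\varsigma_k\end{aligned}$$

is bounded in $N$. For the average over $0\le k\le N-1$, the same bound holds with $G(x^0,y^0)/N$ added.

*Proof.* The claim does not involve iterations after the $N$th. We may therefore assume that $x^{N+1}$ is computed exactly, so that $r^{N+1}=0$.

Put $\rho_k=\langle r^k,x^k-\bar x\rangle$ and $\pi_k=\langle s^k,y^k-\bar y\rangle$. The last term of (8) equals $2\rho_{k+1}-\rho_k+\pi_k-\langle r^k,x^{k+1}-x^k\rangle$. By Lemma 2.2,

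$$-\langle r^k,x^{k+1}-x^k\rangle\le\tfrac12\|w^{k+1}-w^k\|_M^2+\tfrac\tau2\|r^k\|_{H^{-1}}^2.$$

Sum (8) over $1\le k\le N$ and add $P(x^1)$ to both sides. Since $P(x^{N+1})\ge0$, $E_{N+1}\ge0$ and $\rho_{N+1}=0$, we obtain

$$\sum_{k=1}^NG(x^k,y^k)\le\big(P(x^1)+E_1-\rho_1\big)+\sum_{k=2}^N\rho_k+\sum_{k=1}^N\Big(\pi_k+\tfrac\tau2\|r^k\|_{H^{-1}}^2\Big).\tag{10}$$

To evaluate the first bracket, write $(a,b,c)=w^1-\bar w=(x^1-\bar x,\ y^0-\bar y,\ z^2-\bar x)$. By (3) and (7), $p^1+A^*\bar y-r^1=-A^*b-\frac\phi\tau S(a-c)$. Using (5) and $\phi+\gamma=\frac\phi{\phi-1}$, we find

$$\begin{aligned}P(x^1)+E_1-\rho_1&=\langle p^1+A^*\bar y-r^1,a\rangle+\tfrac12\|(a,b,c)\|_M^2\\&=\frac1{2\tau}\Big(\frac\phi{\phi-1}\|c\|_S^2+\frac1\beta\|b\|_T^2-\phi\|a-c\|_S^2\Big).\end{aligned}$$

The tests in (3) and (4) give

$$\rho_k\le\Big(1+\frac{\|\bar x\|}{\beta_1}\Big)\epsilon_k,\qquad\pi_k\le\Big(1+\frac{\|\bar y\|}{\beta_2}\Big)\varsigma_k,\qquad\|r^k\|\le\frac{\epsilon_k}{\beta_1}.$$

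Hence the right side of (10) is at most $c_N/2$. Both claims follow because $G$ is convex and nonnegative. ∎

**Remark 3.1** Liu et al. (2025) take $1<\phi<\frac{1+\sqrt5}2$. Their Lemma 3.2 assumes that the least eigenvalues $\lambda_1,\lambda_2$ of $S,T$ exceed $v+1$, without defining $v$. The corresponding hypothesis in Fang et al. (2024, Lemma 3.2 and (3.4)) points to $v=\tau\|A\|\sqrt{\beta/\phi}$. For this value, and more generally for any $v\ge0$ with $\beta\tau^2\|A\|^2\le\phi v(v+1)$, we have

$$H\succeq\Big(\phi\lambda_1-\frac{\beta\tau^2\|A\|^2}{\lambda_2}\Big)I\succeq\big(\phi(v+1)-\phi v\big)I\succeq I.$$

So Assumption 2.2 holds and $\|H^{-1}\|\le1$. Their constant $c_0$ is $c_N$ with $\|H^{-1}\|$ replaced by $1$ and $\sum_{k=2}^N\epsilon_k$ replaced by $\sum_{k=2}^{N+1}\epsilon_k$. Thus $c_N\le c_0$, and Theorems 3.1 and 3.2 contain their two theorems, as corrected, with the published constant.

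## 4. Examples

In both examples $n=m=1$, $S=T=\lambda>0$, all steps are exact, and $(\bar x,\bar y)=(0,0)$.

**Example 4.1** (A step-size condition is needed.) Let $f=g=0$, $a=\tau A/\lambda$ and $\kappa=\beta a^2$. The iteration is

$$\begin{pmatrix}z^{k+1}\\y^k\end{pmatrix}=\begin{pmatrix}1&-\frac{\phi-1}\phi a\\ \beta a&1-\kappa\end{pmatrix}\begin{pmatrix}z^k\\y^{k-1}\end{pmatrix},\qquad z^1=x^0.$$

The characteristic polynomial is $(t-1)^2+\kappa(t-1/\phi)$. If $\kappa>4\phi/(\phi+1)$, it is negative at $t=-1$ and so has a root below $-1$. Starting at a corresponding eigenvector makes $\{(z^k,y^k)\}$ unbounded, and hence $\{(x^k,y^k)\}$ as well. No lower bound on $\lambda$ that is independent of $A$ can exclude this.

**Example 4.2** (The average must start at $k=1$.) Let $A=0$, $g=0$, $f(x)=t|x|$ with $t\ge\lambda/\tau$, and $(x^0,y^0)=(1,0)$. Then $x^1=0$ and $z^2=1/\phi$, so $c_0$ does not depend on $t$. But $G(x^0,y^0)=t$. For large $t$, the bound $c_0/(2N)$ for the average over $0\le k\le N-1$ therefore fails at $N=1$.

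## 5. Conclusion

With $f$ in the kernel and the averaged point $z$ as a third variable, the inexact golden ratio primal-dual algorithm is an inexact Bregman proximal point method. When a saddle point exists, $1<\phi<2$ and $\beta\tau^2A^*T^{-1}A\prec\phi S$, convergence and the $O(1/N)$ ergodic rate both follow from the linear identity (6) and the three-point identity. We do not claim that this parameter range is the largest possible.
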